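\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Fn}{\mathbb{F}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{Near-maximum likelihood estimation of a smooth mixing density under an arbitrary kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stopping the nonparametric EM algorithm early gives a smooth estimate of a mixing density, but little is known about what this estimate optimizes or how accurate it is. We prove a deterministic inequality showing that some iterate between steps $T$ and $2T$ competes with the maximizer of an entropy-penalized likelihood, with constants that depend only on likelihood ratios at the data. The initial guess therefore acts as a penalty. We use this to construct a multiscale initial guess, with a parameter $a\ge 3d$, and a hold-out stopping rule for mixing densities on $[0,1]^d$ that are bounded away from zero. If the density has Besov smoothness $a$, the estimator is consistent in the supremum norm for every identifiable kernel, and for every kernel its error is of no larger order than the minimax error from $n^{2a/(2a+d)}$ observations. If the kernel is ill-posed of known degree $\beta$ and $a\ge 3d+\beta$, it attains the minimax $L_1$ rate, with no logarithmic factor, simultaneously for all smoothness levels $d<s\le a$, including spatially inhomogeneous classes. A simple randomization removes the lower bound on the density.
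\end{abstract}

\section{Introduction}
\label{S:intro}

Let $Y_1,Y_2,\ldots$ be independent observations with common density
\begin{equation}
\label{eq:mixture}
f(y)=\int k(y\mid x)\,p(x)\,dx,
\end{equation}
where the kernel $k$ is known and the mixing density $p$ is to be estimated. The nonparametric maximum likelihood estimator (MLE) can be taken to be discrete \citep{lindsay}, so some regularization is needed. One can smooth the likelihood or the steps of the EM algorithm \citep{silverman,eggermont}, restrict attention to smooth mixing distributions \citep{kimsen}, or process the data recursively \citep{newton}. Optimal rates are known for particular kernels, and are typically attained by inversion formulas tailored to the kernel \citep[e.g.,][]{fan,fankoo,roueff}.

\citet{cmw} advocate something simpler: start the EM algorithm at a smooth guess and stop it after finitely many steps. They show that the iterates tend to the nonparametric MLE when it is unique, under mild conditions on the kernel, and they call an early iterate a \emph{near-MLE}. The attraction is that one recursion serves every kernel, and in their simulations it does well with normal, Student-$t$ and gamma kernels alike. The same device appears in \citet{laird} and, in imaging, is known as the Richardson--Lucy method \citep{richardson,lucy}.

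Theory has lagged behind this practice. \citet{csiszar} show that the likelihood tends to its supremum, and \citet{resmerita} obtain weak convergence results for stopped iterates under boundedness conditions; see \citet{clason} for a survey. We know of no published rate at which a stopped EM iterate recovers a mixing density. What is missing is an upper bound on how rough the iterates become while the likelihood climbs.

A natural guess is that early stopping imitates an entropy penalty. \citet{mordant} make such a comparison for EM on a finite grid when the noise level is high. For gradient and mirror descent, \citet{paik} compare the iterates with penalized solutions at all times, although in the entropic case their comparison controls a norm, not the entropy, and depends on the dimension.

In this paper, we first compare EM with entropy penalization on an arbitrary latent space and at an arbitrary noise level (Theorem~\ref{thm:path}). Since the entropy is taken relative to the initial guess, the user chooses the penalty by choosing where to start. We then let the latent variable carry a scale as well as a location, and give fine scales very small initial weight. The recursion is unchanged, but its implicit penalty now dominates a Besov norm. For sufficiently smooth, positive densities on a cube, the resulting near-MLE satisfies an error bound that needs no assumption on the kernel (Theorem~\ref{thm:any}). This bound gives consistency whenever the model is identifiable, and the minimax $L_1$ rate for normal and Poisson mixtures. For kernels with a known polynomial degree of ill-posedness, the estimator is also minimax adaptively over a range of Besov classes (Theorem~\ref{thm:adapt}). The rates in these examples are familiar. What is new is that an unpenalized, unsmoothed EM recursion attains them, from a start that does not use the form of the kernel. These rates concern the multiscale start; we claim none for the uniform start and stopping rule of \citet{cmw}.

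\section{An implicitly penalized algorithm}
\label{S:algorithm}

\subsection{Definition}

In this section the data $Y_1,\ldots,Y_n$ are fixed, the latent space is any measurable space, and each $x\mapsto k(Y_i\mid x)$ is bounded and measurable. Write $\Fn v=n^{-1}\sum_{i\le n}v(Y_i)$, and let $D(\cdot\,\|\,\cdot)$ be the Kullback--Leibler divergence. For a mixing distribution $P$, put
\[
f_P(y)=\int k(y\mid x)\,P(dx),\qquad \ell(P)=\Fn\log f_P,\qquad g_P(x)=\frac1n\sum_{i=1}^n\frac{k(Y_i\mid x)}{f_P(Y_i)}.
\]
Starting from $P_0$ with $\ell(P_0)>-\infty$, the algorithm is
\begin{equation}
\label{eq:algorithm}
P_{t+1}(dx)=g_t(x)\,P_t(dx),\qquad t\ge0,
\end{equation}
where $g_t=g_{P_t}$. We also write $f_t=f_{P_t}$. As for any EM algorithm, $\ell(P_t)$ is non-decreasing in $t$ \citep[][Proposition~1]{cmw}.

\subsection{Properties}

Let $Q$ be any competitor with $\ell(Q)>-\infty$, and let $Q'(dx)=g_Q(x)\,Q(dx)$ be its one-step update. Define
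\[
\gamma=\int\min_{i\le n}\frac{k(Y_i\mid x)}{f_Q(Y_i)}\,Q(dx)\in[0,1],\qquad B_t=1\vee\max_{i\le n}\frac{f_t(Y_i)}{f_Q(Y_i)}.
\]
The following result bounds the likelihood of an iterate from below and its entropy from above at the same time.

\begin{thm}
\label{thm:path}
For every integer $T\ge1$ there is $\tau\in\{T,\ldots,2T-1\}$ such that
\[
\ell(P_\tau)-\frac{\gamma}{33B_\tau T}\,D(P_\tau\|P_0)\;\ge\;\ell(Q)-\frac1T\,D(Q'\|P_0).
\]
\end{thm}

\begin{proof}
Put $D_0=D(Q'\|P_0)$, which we may assume finite. Let $\phi(v)=v-1-\log v\ge0$ and, for a function $v$ that is positive at the data,
\begin{equation}
\label{eq:V}
V(v)=\log\Fn v-\Fn\log v=\min_{c>0}\Fn\phi(cv).
\end{equation}
Set $u_t=f_Q/f_t$, $V_t=V(u_t)$ and $z_t=\ell(P_t)-\ell(Q)=-\Fn\log u_t$.

\emph{Step 1: the $V_t$ are small on average.} For $x$ with $g_Q(x)>0$, the weights $w_i(x)=k(Y_i\mid x)/\{nf_Q(Y_i)g_Q(x)\}$ sum to one. Let $V^x$ be \eqref{eq:V} computed with these weights in place of $1/n$. Since $g_t(x)=g_Q(x)\sum_iw_i(x)u_t(Y_i)$,
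\[
\log g_t(x)=\log g_Q(x)+\sum_iw_i(x)\log u_t(Y_i)+V^x(u_t).
\]
The second expression in \eqref{eq:V} gives $g_Q(x)V^x(u_t)\ge V_t\min_i\{k(Y_i\mid x)/f_Q(Y_i)\}$. Also $\int w_i\,dQ'=1/n$ and $\int\log g_Q\,dQ'=D(Q'\|Q)\ge0$. Hence $\int\log g_t\,dQ'\ge\gamma V_t-z_t$. Summing over $t$, and using $\int\log(dP_N/dP_0)\,dQ'\le D_0$, we get
\begin{equation}
\label{eq:sum}
\sum_{t<N}(\gamma V_t-z_t)\le D_0,\qquad N\ge1.
\end{equation}
In particular $z_T\ge-D_0/T$, which settles the case $\gamma=0$. Assume now that $\gamma>0$.

\emph{Step 2: the choice of $\tau$.} Because $z_t$ is non-decreasing, \eqref{eq:sum} with $N=2T$ implies $\sum_{t=T}^{2T-1}(\gamma V_t-2z_t)\le D_0$. Choose $\tau$ in this range with $\gamma V_\tau-2z_\tau\le D_0/T$, and put $A=D_0+Tz_\tau$. We must show that $D(P_\tau\|P_0)\le33B_\tau A/\gamma$. We have $0\le\gamma TV_\tau\le2A-D_0$. It follows that $D_0\le2A$, $-Tz_\tau\le A$ and $D_0+\tau z_\tau\le2A$. Together with \eqref{eq:sum} for $N=\tau$, this gives
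\begin{equation}
\label{eq:three}
\tau V_\tau\le\frac{4A}{\gamma},\qquad-\tau z_\tau\le2A,\qquad\sum_{t<\tau}(z_\tau-z_t+V_t)\le\frac{2A}{\gamma}.
\end{equation}

\emph{Step 3: a triangle inequality.} If $b\ge1$, $v>0$ and $v'\ge1/b$, then
\begin{equation}
\label{eq:triangle}
\phi(v/v')\le2b\{\phi(v)+\phi(v')\}.
\end{equation}
Indeed, $\phi(v/v')=\phi(v)+\phi(1/v')+(v-1)(1-v')/v'$. The inequality $\phi(vv')\ge0$ says that $(v-1)(1-v')\le\phi(v)+\phi(v')$. Finally, $\phi(1/v')\le\max(1,1/v')\,\phi(v')$: with $y=|\log v'|$, this reads $y\le\sinh y$ if $v'\ge1$ and $\tanh(y/2)\le y/2$ if $v'<1$.

\emph{Step 4: the entropy.} By \eqref{eq:algorithm} and Jensen's inequality,
\[
D(P_\tau\|P_0)=\sum_{t<\tau}\int\log g_t\,dP_\tau\le\sum_{t<\tau}\log\Fn\frac{u_t}{u_\tau}=\sum_{t<\tau}\{z_\tau-z_t+V(u_t/u_\tau)\}.
\]
Suppose that $\Fn u_\tau\le e$. Apply \eqref{eq:triangle} with $v=u_t/\Fn u_t$, $v'=u_\tau/\Fn u_\tau$ and $b=eB_\tau$ to get $V(u_t/u_\tau)\le2eB_\tau(V_t+V_\tau)$. Then \eqref{eq:three} gives $D(P_\tau\|P_0)\le12eB_\tau A/\gamma$, and $12e<33$.

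Otherwise $V_\tau-z_\tau=\log\Fn u_\tau>1$, so $\tau\le6A/\gamma$ by \eqref{eq:three}. Since $\log\Fn(u_t/u_\tau)\le\log B_\tau+V_t-z_t$, another use of \eqref{eq:three} gives $D(P_\tau\|P_0)\le(6\log B_\tau+4)A/\gamma\le6B_\tau A/\gamma$.
\end{proof}

Without the terms $\gamma V_t$, inequality \eqref{eq:sum} is essentially that of \citet{csiszar}. Retaining a curvature term in order to select a good iterate is an idea used for mirror descent by \citet{vkr}. The theorem takes a simple form when the kernel has bounded likelihood ratios.

\begin{cor}
\label{cor:ratio}
If $k(Y_i\mid x)\le\Lambda\,k(Y_i\mid x')$ for all $i$, $x$ and $x'$, then for every $T\ge1$,
\[
\max_{T\le t<2T}\Bigl\{\ell(P_t)-\frac{D(P_t\|P_0)}{33\Lambda^2T}\Bigr\}\ge\sup_Q\Bigl\{\ell(Q)-\frac{\Lambda D(Q\|P_0)}{T}\Bigr\}-\frac\Lambda T.
\]
\end{cor}

\begin{proof}
Here $\gamma\ge1/\Lambda$, $B_t\le\Lambda$ and $g_Q\le\Lambda$. Since $\int\log_+(dQ/dP_0)\,dQ\le D(Q\|P_0)+e^{-1}$, we have $D(Q'\|P_0)\le\log\Lambda+\Lambda\{D(Q\|P_0)+e^{-1}\}\le\Lambda\{D(Q\|P_0)+1\}$.
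\end{proof}

For such kernels, which include the Student-$t$ kernel on a bounded interval used by \citet{cmw}, a single run of \eqref{eq:algorithm} competes with the whole path of entropy-penalized MLEs. For other kernels we will have to control $\gamma$ and $B_\tau$ separately.

\section{A multiscale nonparametric near-MLE}
\label{S:multiscale}

\subsection{Proposal}
\label{SS:proposal}

From now on $p$ is a density on $\X=[0,1]^d$. Let $\nu$ be the law of $Y$ when the mixing density is uniform, let $\|\cdot\|_\nu$ be the norm of $L_2(\nu)$, and define
\[
Kw(y)=\frac{\int_\X k(y\mid x)\,w(x)\,dx}{\int_\X k(y\mid x)\,dx}.
\]
We take all densities of $Y$ with respect to $\nu$, which does not affect \eqref{eq:algorithm}. Thus $f=Kp$. Being a conditional expectation, $K$ preserves positivity, constants and integrals, and $\|Kw\|_\nu\le\|w\|_2$. Only these properties are used, so direct observation, where $K$ is the identity, is also allowed.

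Fix $\beta\ge0$ and $a\ge3d+\beta$, and put $\alpha=a+\beta$. The number $\beta$ is a degree of ill-posedness; for a general kernel we take $\beta=0$. Let $N_\theta$, $\theta\in\Theta_j$, be the nonzero restrictions to $\X$ of the tensor-product B-splines with knots $2^{-j}\mathbb Z^d$ and a fixed order greater than $a+1$. Each gives a density $\psi_\theta=N_\theta/\int N_\theta$, to which we assign the cost $c(\theta)=2^{ja}$. Add one more index $\ast$, with $\psi_\ast=1$ and $c(\ast)=1$. With $j_n=\lceil d^{-1}\log_2n\rceil$, the set $\Theta=\{\ast\}\cup\Theta_0\cup\cdots\cup\Theta_{j_n}$ has $O(n)$ elements. For a probability vector $\pi$ on $\Theta$, write
\[
p_\pi=\sum_\theta\pi(\theta)\psi_\theta,\qquad f_\pi=Kp_\pi,\qquad J(\pi)=\sum_\theta c(\theta)\pi(\theta).
\]

Suppose that $2n$ observations are available. Run \eqref{eq:algorithm} on the first $n$, with latent space $\Theta$ and kernel $K\psi_\theta(y)$, from the initial guess
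\begin{equation}
\label{eq:start}
\pi_0(\theta)\propto e^{-c(\theta)}.
\end{equation}
Denote the iterates by $\pi_t$, and put $p_t=p_{\pi_t}$ and $f_t=Kp_t$. Among the $t\le4n^a$ with $\|p_t\|_\infty\le\log n$, let $\hat t$ be the first that minimizes
\begin{equation}
\label{eq:rule}
\|f_t\|_\nu^2-\frac2n\sum_{i=n+1}^{2n}f_t(Y_i)+\Bigl\{\frac{J(\pi_t)^d}{n^\alpha}\Bigr\}^{2/(2\alpha+d)},
\end{equation}
with $\hat t=0$ if there is no such $t$. The \emph{multiscale near-MLE} is $\hat p=p_{\hat t}$. The last term in \eqref{eq:rule} is used only to choose among the iterates, and it involves no unknown constant.

Weights like \eqref{eq:start} resemble the bandwidth priors of adaptive Bayesian density estimation \citep{shen}. That a very small initialization can induce an $\ell_1$-type bias is also known for gradient methods \citep{woodworth}.

\subsection{Properties}
\label{SS:properties}

We begin with some standard facts about splines. Let $S_\theta$ be the support of $N_\theta$, let $\cS_j$ be the span of the B-splines of level $j$, and let $\Pi_j$ be the orthogonal projection of $L_2(\X)$ onto $\cS_j$. The B-splines of each level sum to one and their supports have bounded overlap. For $v=\sum_{\theta\in\Theta_j}v_\theta N_\theta$ and $1\le r\le\infty$,
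\begin{equation}
\label{eq:stable}
\|v\|_r\asymp2^{-jd/r}\|(v_\theta)\|_{\ell_r},\qquad|v_\theta|\lesssim\sup_{S_\theta}|v|.
\end{equation}
Each $N_\theta$ of level $j-1$ equals $\sum_{\theta'\in\Theta_j}A_{\theta'\theta}N_{\theta'}$, where $A_{\theta'\theta}\ge0$, $\sum_\theta A_{\theta'\theta}=1$, and $A_{\theta'\theta}>0$ only if $S_{\theta'}\subset S_\theta$; see \citet[][Chapter~5]{devorelorentz}. The $\Pi_j$ are uniformly bounded on every $L_r$ \citep{deboor}.

Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$, and define, for $0<s<a$,
\[
|w|_a=\sum_j2^{ja}\|\Delta_jw\|_1,\quad|w|_{s,q}=\sup_j2^{js}\|\Delta_jw\|_q,\quad|w|_{-\beta}^2=\sum_j4^{-j\beta}\|\Delta_jw\|_2^2.
\]
These are equivalent norms for the Besov spaces $B^a_{1,1}(\X)$ and $B^s_{q,\infty}(\X)$ and for the dual of the Sobolev space $H^\beta(\X)$ \citep{devorepopov}. For $0<\eta<1<M$, consider the classes of densities
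\[
\cP_a=\{p:p\ge\eta,\ |p|_a\le M\},\qquad\cP_{s,q}=\{p:p\ge\eta,\ |p|_{s,q}\le M\}.
\]

The purpose of \eqref{eq:start} is to turn entropy into smoothness:
\begin{equation}
\label{eq:J}
1+D(\pi\|\pi_0)\asymp J(\pi),\qquad|p_\pi|_a\lesssim J(\pi),\qquad\|p_\pi\|_\infty\lesssim J(\pi)^{d/a}.
\end{equation}
For the first relation, use $D(\pi\|\pi_0)\le-\sum\pi\log\pi_0$ and $J(\pi)/2\le D(\pi\|\pi_0)+\log\sum\pi_0e^{c/2}$, where the last sum is bounded in $n$. The others follow from $|\psi_\theta|_a\lesssim c(\theta)$, $\|\psi_\theta\|_\infty\lesssim c(\theta)^{d/a}$ and Jensen's inequality.

In the rest of this subsection we assume one of the following, where $w$ ranges over the bounded measurable functions on $\X$.
\begin{description}
\item[\sc Case 1.] $s=a$, $p\in\cP_a$, and $\|Kw\|_\nu\lesssim|w|_{-\beta}$.
\item[\sc Case 2.] $d<s<a$, $p\in\cP_{s,q}$ with $2\alpha/(a+s+2\beta)<q\le\infty$, and $\|Kw\|_\nu\asymp|w|_{-\beta}$.
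\end{description}
For $\beta=0$, the condition on $K$ in Case~1 always holds. Set
\[
h=n^{-1/(2s+2\beta+d)},\qquad\eps=h^{s+\beta},\qquad R=h^{s-a},\qquad j_h=\lfloor\log_2(1/h)\rfloor,
\]
so that $n\eps^2=h^{-d}$ and $R/\eps=h^{-\alpha}$. Implied constants never depend on $n$ or $p$, and they depend on the kernel only through the constants in the condition on $K$. Statements in probability are uniform in the same sense: $Z_n=O_P(x_n)$ means that $\limsup_n\sup_p\Pr(|Z_n|>Cx_n)\to0$ as $C\to\infty$. The letter $W$ denotes a random variable, at least one and $O_P(1)$, that may change from line to line.

To use Theorem~\ref{thm:path} we need a competitor. The difficulty is that its weights must be non-negative.

\begin{lem}
\label{lem:approx}
For all large $n$ there is a probability vector $Q$ on $\Theta$ such that $u=p_Q$ satisfies
\[
Q(\ast)\ge\eta/4,\qquad\|u\|_\infty\lesssim1,\qquad J(Q)\lesssim R,\qquad|u-p|_{-\beta}\lesssim\eps,
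\]
and $\|u-p\|_r\lesssim h^s$ for $1\le r<2\alpha/(a+2\beta)$.
\end{lem}

\begin{proof}
In both cases $\|\Delta_jp\|_1\le M2^{-js}$ with $s>d$. By \eqref{eq:stable}, $\|\Delta_jp\|_\infty\lesssim2^{-j(s-d)}$, so the class is bounded and equicontinuous. Likewise $\|p-\Pi_{j_n}p\|_2\lesssim2^{-j_n(s-d/2)}\le n^{-1/2}\le\eps$.

In Case~1, take $u=\Pi_{j_n}p$. In Case~2 we may assume $1<q\le2$. For $j=j_h+l$ with $l\ge1$, put $\mu_j=h^s2^{l(a+2\beta)}$ and $e_j=(\Delta_jp)\,1\{|\Delta_jp|\le\mu_j\}$, and take
\[
u=\Pi_{j_n}p-\sum_{j_h<j\le j_n}\Delta_je_j.
\]
For these $j$ we have $\Delta_ju=\Delta_j(\Delta_jp-e_j)$. With $\zeta=q(a+s+2\beta)-2\alpha>0$,
\begin{align*}
2^{ja}\|\Delta_ju\|_1&\lesssim2^{ja}\mu_j^{1-q}\|\Delta_jp\|_q^q\lesssim R\,2^{-l\zeta},\\
4^{-j\beta}\|e_j\|_2^2&\le4^{-j\beta}\mu_j^{2-q}\|\Delta_jp\|_q^q\lesssim\eps^22^{-l\zeta}.
\end{align*}
Similarly, $\|e_j\|_r^r\le\mu_j^{r-q}\|\Delta_jp\|_q^q\lesssim h^{sr}2^{-l\zeta}$ if $q\le r<2\alpha/(a+2\beta)$, while $\|e_j\|_r\lesssim h^s2^{-ls}$ if $r<q$. Summing over $j$, we obtain in both cases the stated bounds on $u-p$, as well as
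\[
\textstyle\int u=1,\qquad|u|_a\lesssim R,\qquad\|\Delta_ju\|_\infty\lesssim2^{-j(s-d)}.
\]

It remains to write $u$ as a mixture. Each level will borrow enough mass from the preceding one to cover its negative coefficients. Write $\Delta_ju=\sum_{\theta\in\Theta_j}v_\theta N_\theta$ and, for $\theta\in\Theta_j$, define
\[
b_\theta=\sum_{l>j}\max\{|v_{\theta'}|:\theta'\in\Theta_l,\ S_{\theta'}\subset S_\theta\},\qquad G_j=\sum_{\theta\in\Theta_j}b_\theta N_\theta.
\]
Then $G_{j_n}=0$ and $b_\theta\lesssim2^{-j(s-d)}$. If $A_{\theta'\theta}>0$, then $b_\theta\ge|v_{\theta'}|+b_{\theta'}$. Hence $\Delta_ju+G_{j-1}-G_j$ has non-negative coefficients at level $j$.

By equicontinuity, the uniform convergence of $\Pi_jp$ and the second part of \eqref{eq:stable}, there is a fixed level $j_0$ at which all coefficients of $\Pi_{j_0}p$ are at least $\eta/2$ and all $b_\theta$ are at most $\eta/4$. For large $n$ we have $\Pi_{j_0}u=\Pi_{j_0}p$, so
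\[
u=\frac\eta4+\Bigl(\Pi_{j_0}p-G_{j_0}-\frac\eta4\Bigr)+\sum_{j_0<j\le j_n}(\Delta_ju+G_{j-1}-G_j)
\]
represents $u$ as $p_Q$ with $Q(\ast)=\eta/4$. For $j>j_0$ we have $\int\Delta_ju=0$. Therefore, by \eqref{eq:stable} and bounded overlap,
\[
Q(\Theta_j)\le\int G_{j-1}\lesssim\sum_{l\ge j}2^{(l-j)d}\|\Delta_lu\|_1.
\]
Since $a>d$, multiplying by $2^{ja}$ and summing gives $J(Q)\lesssim1+|u|_a\lesssim R$.
\end{proof}

Next we bound the extent to which a mixture of given cost can overfit, by a standard argument for penalized likelihood \citep[cf.][]{vandegeer}. Put $H^2(\pi)=\int(f_\pi^{1/2}-f^{1/2})^2\,d\nu$ and $\rho(\pi)=1\vee\{J(\pi)/R\}$.

\begin{lem}
\label{lem:overfit}
Fix $\lambda\in(d/a,1)$. Simultaneously for all $\pi$,
\[
\ell(\pi)-\Fn\log f\le-H^2(\pi)/16+W\eps^2\rho(\pi)^\lambda.
\]
\end{lem}

\begin{proof}
Let $m_\pi=\log\{(f+f_\pi)/(2f)\}$. Then $\log(f_\pi/f)\le2m_\pi$. The usual Hellinger inequalities give $\E m_\pi\le-H^2(\pi)/16$ and $\E m_\pi^2\lesssim H^2(\pi)$. Moreover, $\|m_\pi\|_\infty\lesssim\log\{2+J(\pi)\}$ and $|m_\pi-m_{\pi'}|\le|K(p_\pi-p_{\pi'})|/\eta$.

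The unit ball of $|\cdot|_a$ has $\delta$-entropy $O(\delta^{-d/a})$ in the supremum norm \citep[][Section~3.3]{edmunds}. Its $\delta$-entropy in $|\cdot|_{-\beta}$ is $O(\delta^{-d/\alpha})$. To see this for $\beta>0$, cover it by $L_2$ balls of radius $\delta^{a/\alpha}$, and cover each of these in turn. In the norm $|\cdot|_{-\beta}$ the $L_2$ unit ball is an ellipsoid with semi-axes of order $i^{-\beta/d}$, so its $\delta^{\beta/\alpha}$-entropy is $O(\delta^{-d/\alpha})$.

For a separable class $\cM$ of bounded functions containing zero, Bernstein's inequality and chaining \citep[][Theorem~2.2.23]{talagrand} give
\[
\E\sup_{m\in\cM}|\Fn m-\E m|\lesssim\frac1{\sqrt n}\int_0^\infty\sqrt{\log\mathcal N_2(\delta)}\,d\delta+\frac1n\int_0^\infty\log\mathcal N_\infty(\delta)\,d\delta,
\]
where $\mathcal N_2$ and $\mathcal N_\infty$ are the covering numbers of $\cM$ in $L_2(f\,d\nu)$ and in the supremum norm. For $z,\rho\in\{1,2,4,\ldots\}$, let $Z_{z,\rho}$ be the supremum of $|\Fn m_\pi-\E m_\pi|$ over $H(\pi)\le z\eps$ and $J(\pi)\le\rho R$, or zero if there is no such $\pi$. By \eqref{eq:J} and the bounds above,
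\begin{align*}
\E Z_{z,\rho}&\lesssim n^{-1/2}(\rho R)^{d/(2\alpha)}(z\eps)^{1-d/(2\alpha)}+n^{-1}(\rho R)^{d/a}\log(2+\rho R)\\
&\lesssim\eps^2\{\rho^{d/(2\alpha)}z^{1-d/(2\alpha)}+\rho^{d/a}\log(2\rho)\}.
\end{align*}
Here we used $n^{-1}R^{d/a}=\eps^2h^{sd/a}$. Consequently
\[
W_0=\sum_{z,\rho}\frac{Z_{z,\rho}}{\eps^2(z\rho^{\lambda/2}+\rho^\lambda)}
\]
has bounded expectation. Taking for each $\pi$ the smallest admissible $z$ and $\rho$,
\begin{align*}
2|\Fn m_\pi-\E m_\pi|&\le CW_0\{H(\pi)\,\eps\rho(\pi)^{\lambda/2}+\eps^2\rho(\pi)^\lambda\}\\
&\le H^2(\pi)/16+W\eps^2\rho(\pi)^\lambda.
\end{align*}
Adding $2\E m_\pi\le-H^2(\pi)/8$ completes the proof.
\end{proof}

We can now show that $\hat p$ both fits well and is smooth. The dictionary contains very tall spikes, so no useful bound on $B_\tau$ is available in advance. It has to be controlled together with the cost.

\begin{prop}
\label{prop:main}
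In Cases~1 and~2, $\|K(\hat p-p)\|_\nu=O_P(\eps)$ and $|\hat p|_a=O_P(R)$.
\end{prop}

\begin{proof}
Let $\kappa=(a-d)/(\alpha-d/2)\in(0,1)$. The inequality $d/a<\kappa/2$ is equivalent to $a(a-3d)+d^2>2\beta d$, which holds because $a\ge3d+\beta$. Fix $\lambda\in(d/a,\kappa/2)$.

\emph{Step 1: applying Theorem~\ref{thm:path}.} Take $Q$ and $u$ from Lemma~\ref{lem:approx}, and $T=\lceil R/\eps^2\rceil\le2n^a$. Both $f$ and $f_Q$ are bounded above and away from zero, and $\|f-f_Q\|_\nu\lesssim\eps$. Since $K\psi_\ast=1$, we have $\gamma\ge Q(\ast)/\|u\|_\infty\gtrsim1$. By \eqref{eq:J},
\[
\E D(Q'\|\pi_0)\lesssim\E J(Q')=\sum_\theta c(\theta)Q(\theta)\int\frac f{f_Q}K\psi_\theta\,d\nu\lesssim R.
\]
The variable $\Fn\log(f/f_Q)$ has mean $O(\eps^2)$ and variance $O(\eps^2/n)$, so it is $O_P(\eps^2)$.

Let $\tau$ be given by Theorem~\ref{thm:path}, and write $\rho=\rho(\pi_\tau)$ and $B=\|p_\tau\|_\infty\ge1$. Then $B_\tau\lesssim B$. Theorem~\ref{thm:path} and Lemma~\ref{lem:overfit} together give
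\[
\frac{D(\pi_\tau\|\pi_0)}{BT}+H^2(\pi_\tau)\le W\eps^2\rho^\lambda.
\]
By \eqref{eq:J}, and since $\|f_\tau-f\|_\nu^2\lesssim BH^2(\pi_\tau)$, it follows that
\begin{equation}
\label{eq:boot}
\rho^{1-\lambda}\le WB,\qquad\|f_\tau-f\|_\nu^2\le WB\rho^\lambda\eps^2.
\end{equation}

\emph{Step 2: bounding $\rho$ and $B$.} In Case~1, $R=1$ and \eqref{eq:J} gives $B\lesssim\rho^{d/a}$. As $\lambda+d/a<1$, \eqref{eq:boot} shows that $\rho$ and $B$ are $O_P(1)$.

In Case~2, put $w=p_\tau-u$. Then $|w|_a\lesssim\rho R$, and the lower bound on $K$ gives $|w|_{-\beta}\le W(B\rho^\lambda)^{1/2}\eps$. By \eqref{eq:stable},
\[
\|w\|_\infty\lesssim\sum_j\min\{2^{j(\beta+d/2)}|w|_{-\beta},\,2^{-j(a-d)}|w|_a\}\lesssim|w|_{-\beta}^\kappa\,|w|_a^{1-\kappa}.
\]
Now $\eps^\kappa R^{1-\kappa}=h^{s-a+\kappa\alpha}\le h^{s-d}\le1$, so $B\le W(B\rho^\lambda)^{\kappa/2}\rho^{1-\kappa}$. Eliminating $B$ between this and the first part of \eqref{eq:boot} gives $\rho^{\kappa/2-\lambda}\le W$. Again $\rho$ and $B$ are $O_P(1)$. Thus, in both cases,
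\begin{equation}
\label{eq:good}
\|p_\tau\|_\infty=O_P(1),\qquad J(\pi_\tau)=O_P(R),\qquad\|f_\tau-f\|_\nu=O_P(\eps).
\end{equation}

\emph{Step 3: the stopping rule.} By \eqref{eq:good}, $\tau$ is eligible in \eqref{eq:rule} with probability tending to one. Up to a term free of $t$, the criterion equals
\[
\|f_t-f\|_\nu^2-2\xi_t+\eps^2\{J(\pi_t)/R\}^{2d/(2\alpha+d)},
\]
where $\xi_t$ is the centered average of $f_t-f$ over the second half of the sample. Condition on the first half. By Bernstein's inequality and a union bound, with probability tending to one, every eligible $t$ satisfies
\[
2|\xi_t|\le\tfrac12\|f_t-f\|_\nu^2+C(\log n)^2/n.
\]
Since $(\log n)^2/n=o(\eps^2)$, comparing $\hat t$ with $\tau$ gives
\[
\tfrac12\|f_{\hat t}-f\|_\nu^2+\eps^2\{J(\pi_{\hat t})/R\}^{2d/(2\alpha+d)}=O_P(\eps^2).
\]
The result now follows from \eqref{eq:J}.
\end{proof}

\subsection{Convergence rates}
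\label{SS:rates}

The difficulty of the problem for a general kernel can be measured by a modulus of continuity \citep[cf.][]{donoholiu},
\[
\omega_r(\delta)=\sup\bigl\{\|w\|_r:\ \textstyle\int w=0,\ |w|_a\le1,\ \|Kw\|_\nu\le\delta\bigr\}.
\]

\begin{thm}
\label{thm:any}
Let the kernel be arbitrary, let $1\le r\le\infty$, and construct $\hat p$ with $a\ge3d$ and $\beta=0$.
\begin{enumerate}
\item[(a)] Uniformly over $p\in\cP_a$ and over all kernels, $\|\hat p-p\|_r=O_P\{\omega_r(n^{-a/(2a+d)})\}$.
\item[(b)] There is $c>0$, free of the kernel, such that every estimator $\tilde p$ based on $N$ observations satisfies $\sup_{p\in\cP_a}\Pr\{\|\tilde p-p\|_r\ge c\,\omega_r(N^{-1/2})\}\ge1/4$.
\item[(c)] If distinct continuous mixing densities give distinct mixtures, then $\|\hat p-p\|_\infty\to0$ in probability, uniformly over $p\in\cP_a$.
\end{enumerate}
\end{thm}

\begin{proof}
Case~1 applies with $\eps=n^{-a/(2a+d)}$. By Proposition~\ref{prop:main}, $(\hat p-p)/W$ satisfies the constraints that define $\omega_r(\eps)$. This proves (a).

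For (b), choose $w$ satisfying the constraints at $\delta=N^{-1/2}$, with $\|w\|_r\ge\omega_r(\delta)/2$. For a small constant $c_0$, the densities $1$ and $1+c_0w$ belong to $\cP_a$. The chi-square divergence between the corresponding laws of the sample is at most $e^{c_0^2}-1\le1$, so their total variation distance is at most $1/2$. Le Cam's two-point argument gives (b) with $c=c_0/4$.

For (c), the unit ball of $|\cdot|_a$ is relatively compact in $C(\X)$. If $\omega_\infty(\delta)$ did not vanish as $\delta\to0$, there would be a continuous $w\ne0$ with $\int w=0$ and $Kw=0$. Then $1$ and $1+c_0w$ would give the same mixture.
\end{proof}

Parts (a) and (b) say that, whatever the kernel, the error of $\hat p$ is of no larger order than the minimax error for $n^{2a/(2a+d)}$ observations. In particular, $\hat p$ is rate-optimal whenever $\omega_r(\delta^{1/2})\lesssim\omega_r(\delta)$, as happens when the modulus is of logarithmic order. For polynomially ill-posed kernels we can remove the loss in sample size, and the smoothness of $p$ need not be known.

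\begin{thm}
\label{thm:adapt}
Suppose that $\|Kw\|_\nu\asymp|w|_{-\beta}$ for bounded $w$, and construct $\hat p$ with this $\beta$ and with $a\ge3d+\beta$. Let $\cP$ be either $\cP_{s,q}$, with $d<s<a$ and $q>2(a+\beta)/(a+s+2\beta)$, or $\cP_a$, with $s=a$. Then, uniformly over $p\in\cP$,
\[
\|\hat p-p\|_r=O_P\bigl(n^{-s/(2s+2\beta+d)}\bigr),\qquad1\le r<\frac{2(a+\beta)}{a+2\beta}.
\]
If $\beta=0$, this also holds for $r=2$. No estimator has a faster rate over $\cP$.
\end{thm}

\begin{proof}
The claim for $\beta=0$ and $r=2$ is immediate from Proposition~\ref{prop:main}. Otherwise let $w=\hat p-u$, with $u$ from Lemma~\ref{lem:approx}. Then $|w|_{-\beta}\le W\eps$ and $|w|_a\le WR$. Hence $\|\Pi_{j_h}w\|_2\le Wh^s$ and, for $j=j_h+l$,
\[
\|\Delta_jw\|_2\le Wh^s2^{l\beta},\qquad\|\Delta_jw\|_1\le Wh^s2^{-la}.
\]
By H\"older's inequality, $\|\Delta_jw\|_r\le Wh^s2^{l\{(2-2/r)\alpha-a\}}$, which is summable in $l$ for the stated $r$. Since $\|u-p\|_r\lesssim h^s$, the upper bound follows.

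The lower bound is standard. The range of $\Delta_{j_h}$ contains a number of order $h^{-d}$ of spline wavelets $\chi_i$ with disjoint supports, $\|\chi_i\|_\infty=1$ and $\|\chi_i\|_1\asymp h^d$ \citep{chui}. For small $c_0$, the densities $1+c_0h^s\sum_i\sigma_i\chi_i$ with $\sigma_i\in\{0,1\}$ belong to $\cP$. The Kullback--Leibler divergence of each resulting sample law from that under the uniform density is $O(c_0^2n\eps^2)=O(c_0^2h^{-d})$. By the Varshamov--Gilbert bound, a subfamily with log-cardinality of order $h^{-d}$ is separated by a multiple of $c_0h^s$ in $L_1$, hence in $L_r$. Now apply Theorem~2.5 of \citet{tsybakov}.
\end{proof}

The theorem covers H\"older classes ($q=\infty$) and Sobolev classes ($q=2$). For every $s$ it also covers some pairs $q<r$. This is the spatially inhomogeneous regime, in which linear estimators are known to be suboptimal and one normally turns to wavelet thresholding \citep{djkp,fankoo}.

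A lower bound on $p$ is essential to the proofs, but it can always be arranged.

\begin{cor}
\label{cor:zeros}
Replace each observation, independently with probability $1/2$, by a draw from $\nu$, and compute $\hat p$ from the new sample. Then $2\hat p-1$ satisfies the upper bounds and the consistency statement of Theorems~\ref{thm:any} and~\ref{thm:adapt} over the classes with $\eta=0$.
\end{cor}

\begin{proof}
The new sample has mixing density $(1+p)/2$, which belongs to the corresponding class with $\eta=1/2$.
\end{proof}

Taking the positive part of $2\hat p-1$ and renormalizing gives a density, and multiplies the $L_r$ error by at most $1+\|p\|_r$.

\subsection{Illustration}
\label{SS:examples}

After rescaling the latent interval to $[0,1]$, the normal, Student-$t$, gamma and Poisson kernels considered by \citet{cmw} are all covered by Theorem~\ref{thm:any}. For two of them we compute the rate; see \citet{roueff} for related results in the Poisson case.

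\begin{prop}
\label{prop:normal}
Let $d=1$, and let $k(\cdot\mid x)$ be normal with mean $x$ and fixed variance, or Poisson with mean a fixed positive multiple of $x$. The estimator of Theorem~\ref{thm:any} attains the minimax $L_1$ rate over $\cP_a$, which is $(\log\log n/\log n)^a$.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:any}, it suffices to show that $\omega_1(\delta)\asymp L_\delta^{-a}$ as $\delta\to0$, where $L_\delta=\log(1/\delta)/\log\log(1/\delta)$.

Let $w$ satisfy the constraints that define $\omega_1(\delta)$. A Hermite polynomial in the normal case, or a falling factorial in the Poisson case, gives an unbiased estimator $U_l(Y)$ of $x^l$ with $\|U_l\|_\nu\le(Cl)^l$ for $l\ge1$. Thus $|\int x^lw\,dx|=|\int U_l\,Kw\,d\nu|\le(Cl)^l\delta$. Smooth truncation of the Legendre series between degrees $L$ and $2L$ reproduces polynomials of degree $L$, and is bounded on $L_1$ uniformly in $L$ \citep{petrushev}. By Jackson's inequality \citep[][Chapter~7]{devorelorentz}, it approximates $w$ to within $O(L^{-a})$. The Legendre polynomials involved have coefficients bounded by $C^L$, so
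\[
\|w\|_1\lesssim L^{-a}+(CL)^{2L}\delta.
\]
Taking $L$ to be a small multiple of $L_\delta$ gives the upper bound.

Conversely, let $L=2^j$. Since $\dim\cS_j>L$, some $w\in\cS_j$ with $|w|_a=1$ is orthogonal to all polynomials of degree less than $L$. It satisfies $\|w\|_1\gtrsim L^{-a}$ and $\|w\|_\infty\lesssim1$. For both kernels, $\partial_x^Lk(\cdot\mid x)$ has $L_1$ norm at most $C^L(L!)^{1/2}$. Taylor's theorem gives
\[
\|Kw\|_\nu^2\le\|w\|_\infty\int|Kw|\,d\nu\lesssim C^L(L!)^{-1/2},
\]
which is below $\delta^2$ when $L$ is a large multiple of $L_\delta$.
\end{proof}

The condition of Theorem~\ref{thm:adapt} holds with $\beta=0$ for direct observations. It also holds for deconvolution when the error density $g$ has characteristic function $(1+|\xi|^2)^{-\beta/2}$ with $\beta>0$. To see this, extend $w$ by zero outside $\X$, so that
\[
|w|_{-\beta}^2\asymp\int(g*w)^2,\qquad\|Kw\|_\nu^2=\int\frac{(g*w)^2}{g*1_\X}.
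\]
The denominator is at most one, and it is bounded below within distance one of $\X$. Outside the unit ball, every derivative of $g$ is $O(g)$. So at points farther from $\X$ we have $|g*w|\lesssim(g*1_\X)\,|w|_{-\beta}$, and the two norms are equivalent. For example, with Laplace errors on the line and any $a\ge5$, the multiscale near-MLE attains the minimax $L_1$ rate $n^{-s/(2s+5)}$ over the classes of Theorem~\ref{thm:adapt}, simultaneously for all $1<s\le a$.

\end{document}
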